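# Feedback Invariants and Decoupling of Coupled Linear Parabolic ODE-PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the parabolic ODE-PDE-ODE systems that can be split into independent single-input systems by a state transformation and a state feedback. The plants comprise $n$ fully boundary-actuated diffusion-reaction PDEs with pointwise distinct diffusion coefficients. They satisfy the Hautus condition, and their actuator has relative degree one. All $L_2$-isomorphisms that carry controlled solutions to controlled solutions are admitted. Feedback equivalence is shown to be a factorization property of entire characteristic matrices. This yields a necessary and sufficient condition for a Brunovský form, its complete invariants, and the least order of an appended ODE that makes decoupling possible, if one exists. Unlike in finite dimensions, the condition can fail. Without ODEs, it holds exactly if no component drives a more slowly diffusing one. For constant coefficients, an insulated unactuated boundary and an irreducible dispersion relation, the dispersion curve is a feedback invariant up to translation. For $n\ge2$, such a plant is neither decouplable nor equivalent to any of its damped copies.

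**Index Terms.** Distributed-parameter systems, parabolic systems, ODE-PDE-ODE systems, feedback equivalence, Brunovský form, backstepping.

## I. Introduction

### A. Motivation and Literature Review

A *backstepping design* begins with the choice of a target system. For coupled parabolic PDEs, the natural choice is a set of independent heat equations. With distinct diffusion coefficients, this choice overdetermines the kernel equations, and a scalar kernel is used instead in [1]. Solvability is recovered in [2], [3] by leaving a triangular boundary coupling in the target. Deutscher and Gehring [4] extend the method to *ODE-PDE-ODE systems*. The coupling term survives their whole sequence of transformations. This raises the question whether it is caused by the method or belongs to the plant.

In [4] the target PDE keeps its boundary input, which is driven by the actuator. The question therefore concerns the *feedback equivalence* of systems with inputs. This differs from the similarity of autonomous closed loops. For instance, the Fredholm transformation in [5] removes the analogous hyperbolic coupling by using the homogeneous boundary condition of the target.

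In finite dimensions, Brunovský's theorem [6] gives the answer: every controllable system is equivalent to independent integrator chains. Frequency-domain versions are given in [7], [8]. For hyperbolic systems, single-input canonical forms go back to [9]. Multi-input controller forms are constructed in [10] for PDE-ODE systems without in-domain coupling, with the inputs transformed by convolution operators. Equivalences are used in [11] to study minimal control times, and dynamic extensions that equalize the transport speeds are proposed in [12].

A related line of work, known as *F-equivalence*, maps a system onto a damped copy of itself [13]. The general theorems in [14], [15] cover several inputs if each acts on its own invariant subspace. For parabolic operators, [16] shifts finitely many modes. None of these results decides which coupled parabolic systems are equivalent.

### B. Contributions

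Four results are proved for the plants of [4] under the Hautus condition. The transformations are bounded in $L_2$, but need not be of Volterra or Fredholm type.

1. Two plants are equivalent if and only if their characteristic matrices differ by a biproper left factor and an invertible entire right factor of finite order (Theorem 1).
2. A necessary and sufficient condition for decoupling is derived, together with the resulting *Brunovský form*. It is also determined when an appended ODE makes decoupling possible, and which order it needs (Theorem 2).
3. Without ODEs, a plant is decouplable if and only if its reaction matrix is upper triangular, the components being ordered by decreasing diffusion. For upper triangular reaction matrices, the transfer matrix of the sensing ODE alone decides decouplability (Theorem 3). Thus, the coupling in the targets of [3], [4] cannot be removed in general.
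4. For constant coefficients, an insulated boundary at $z=0$ and an irreducible dispersion relation, the plants without ODEs are classified completely. For $n\ge2$, F-equivalence fails in this class for every nonzero damping, with or without ODEs (Theorem 4).

The first result is the parabolic counterpart of [7], [8]. The proofs combine Birkhoff's asymptotic method [17] with a Paley–Wiener description of the state space. The third result also needs a uniqueness argument in the spirit of the local Borg–Marchenko theorem [18].

### C. Organization

Section II formulates the problem. Section III characterizes feedback equivalence, and Section IV derives the Brunovský form. Conditions on the coefficients follow in Section V and are illustrated in Section VI. The longer proofs are collected in the Appendix.

*Notations:* $f\lesssim g$ means $f\le\text{const}\cdot g$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Further, $s^\kappa=\operatorname{diag}(s^{\kappa_i})$, $[k]=\{1,\dots,k\}$, and $e_j$ is the $j$th unit vector. A unitriangular matrix is triangular with unit diagonal. All spaces are complex.

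## II. Problem Formulation

Consider the *ODE-PDE-ODE system* of [4],

$$
\begin{aligned}
\partial_tx(z,t)&=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t),\qquad z\in(0,1),\\
\partial_zx(0,t)&=Q_0x(0,t)+C_0w_0(t),\\
\partial_zx(1,t)&=Q_1x(1,t)+C_1w_1(t),\\
\dot w_0(t)&=F_0w_0(t)+B_0x(0,t),\\
\dot w_1(t)&=F_1w_1(t)+B_1x(1,t)+B_uu(t).
\end{aligned}\tag{1}
$$

Here $x$ and $u$ have $n$ components, and $w_i$ has $n_i$ components. The matrix $A=[a_{ij}]$ is continuous, and $Q_0,Q_1$ are diagonal. The entries of $\Lambda=\operatorname{diag}(\lambda_i)$ belong to $C^2[0,1]$ and satisfy

$$\lambda_1(z)>\dots>\lambda_n(z)>0,\qquad z\in[0,1].\tag{2}$$

As in [4], the actuator has relative degree one:

**(A1)** $\det(C_1B_u)\ne0$.

Then $w_1$ can be replaced by $C_1w_1$ and $\eta=T_1w_1$, where $T_1B_u=0$. The input $u$ assigns the derivative of $C_1w_1$ freely. As in integrator backstepping, $v=\partial_zx(1,t)$ is therefore regarded as the input. The remaining actuator state obeys an equation of the form

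$$\dot\eta=F_\eta\eta+G_1v+G_2x(1,t)+G_3x(0,t)+G_4w_0+\int_0^1G_5(z)x(z,t)\,dz.\tag{3}$$

The last three terms, in which $G_5\in L_2$, are included for later use. Let $\Psi$ solve the initial value problem

$$\Psi''+\Psi\Lambda^{-1}A-F_\eta\Psi\Lambda^{-1}=G_5,\qquad\Psi(1)=G_1,\quad\Psi'(1)=-G_2.$$

Two integrations by parts show that $\bar\eta=\eta-\int_0^1\Psi\Lambda^{-1}x\,dz$ satisfies

$$\dot{\bar\eta}=F_\eta\bar\eta+\Psi(0)\partial_zx(0,t)+(G_3-\Psi'(0))x(0,t)+G_4w_0.$$

Hence, both ODEs can be placed at $z=0$. With $w=\operatorname{col}(w_0,\bar\eta)$ of dimension $m=n_0+n_1-n$, this gives

$$
\Sigma:\quad
\begin{aligned}
\partial_tx&=\Lambda\partial_z^2x+Ax,&\dot w&=Fw+Bx(0,t),\\
\partial_zx(0,t)&=Q_0x(0,t)+Cw,&\quad\partial_zx(1,t)&=v,
\end{aligned}\tag{4}
$$

where $C(sI-F)^{-1}B=C_0(sI-F_0)^{-1}B_0$. The case $m=0$ is called the case *without ODEs*. Introduce

$$X=L_2(0,1)^n\times\mathbb C^m,\qquad Z=\{(x,w)\in H^2(0,1)^n\times\mathbb C^m:\ x'(0)=Q_0x(0)+Cw\},$$

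and define $\mathcal A(x,w)=(\Lambda x''+Ax,\,Fw+Bx(0))$ and $\mathcal B(x,w)=x'(1)$ on $Z$. Then (4) reads $\dot h=\mathcal Ah$, $\mathcal Bh=v$. The operator $\mathcal A$ is closed, and its graph norm is equivalent to the norm of $Z$. The second assumption is

**(A2)** $(F,B)$ is controllable.

This is the *Hautus condition* that $s-\mathcal A:Z\to X$ is onto for every $s\in\mathbb C$.

In the sequel, a *plant* is a system (4) satisfying (2) and (A2). The word *system* is used if (2) is relaxed to $\lambda_1\ge\dots\ge\lambda_n>0$.

**Definition 1.** A *morphism* from $\Sigma$ to $\tilde\Sigma$ is a bounded linear map $T:X\to\tilde X$ with $TZ\subset\tilde Z$ and $\tilde{\mathcal A}T=T\mathcal A$ on $Z$. It is a *feedback equivalence* if $n=\tilde n$ and $T$ is boundedly invertible.

A morphism carries solutions with input $v$ to solutions with input $\tilde v=\tilde{\mathcal B}Th$. An equivalence is called *regular* if

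$$\tilde{\mathcal B}T=V_\infty\mathcal B+\mathcal K,\qquad|\mathcal Kh|\lesssim\|h\|_X^{3/4}\|h\|_Z^{1/4},\tag{5}$$

with a constant invertible matrix $V_\infty$. It is then realized by the state feedback $v=V_\infty^{-1}(\tilde v-\mathcal Kh)$, in which $\mathcal K$ obeys the same bound as a point evaluation of $x$. All equivalences constructed in Theorem 2 are regular. None of the impossibility results assumes regularity.

**Definition 2.** A plant is *decouplable* if it is equivalent to a direct sum of $n$ systems of the form (4) with one PDE each. An *ODE extension of order* $\nu$ appends an equation (3) with $\eta(t)\in\mathbb C^\nu$, and with $w$ in place of $w_0$, such that (A2) is preserved.

The simplest decoupled systems are the *Brunovský systems* $\mathfrak B(L,\kappa)$,

$$\partial_tx_i=L_i^{-2}\partial_z^2x_i,\quad\partial_zx_i(0,t)=0,\quad\partial_zx_i(1,t)=v_i,\quad y_i^{(\kappa_i)}=x_i(0,t),\tag{6}$$

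with $0<L_1\le\dots\le L_n$ and integers $\kappa_i\ge0$. Each channel is a heat equation followed by $\kappa_i$ integrators.

## III. Characterization of Feedback Equivalence

The results of this section hold for all systems. Write $s=\rho^2$ and $\sigma=\operatorname{Re}\rho\ge0$. Let $\Omega=\{\sigma\ge c\}$ with $c$ sufficiently large. This is a half-plane in $\rho$ and the exterior of a parabola in $s$. Its Hardy space in the variable $\rho$ is denoted by $\mathbb H^2$.

A holomorphic matrix is *biproper* if it and its inverse are bounded on $\Omega$ for some $c$. A function has *finite order* if it is $O(\exp|s|^k)$ for some $k$. The following consequences of the Phragmén–Lindelöf theorem [19] are used. In (P1) and (P2), $f$ is holomorphic and of finite order for large $|s|$.

- **(P1)** If $f=O(\rho^k)$ on $\partial\Omega$, then the same bound holds for large $s\notin\Omega$. This follows by considering $f(\rho^2)/\rho^k$ in the half-strips $|\operatorname{Re}\rho|\le c$.
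- **(P2)** Hence, if $f$ is polynomially bounded on $\Omega$, then it is meromorphic at $s=\infty$. If it also decays exponentially for real $\rho\to\infty$, then $f=0$.
- **(P3)** A polynomially bounded holomorphic function on $\Omega$ that is bounded on $\partial\Omega$ is bounded on $\Omega$.

### A. The Characteristic Matrix

By (A2), there are polynomial matrices with

$$(sI-F)^{-1}B=WD^{-1},\qquad K_1D+K_2W=I,\qquad\deg\det D=m\tag{7}$$

(see [20, Ch. 6]). For $m=0$ take $D=I$. The columns of $\operatorname{col}(D,W)$ are a basis of $\ker[-B,\ sI-F]$ for every $s$.

For a nonsingular polynomial matrix $D$, let $\mathcal V(D)$ be the space of strictly proper rational rows $\pi$ for which $\pi D$ is polynomial. It has dimension $\deg\det D$. For (7), the rows of $(sI-F)^{-1}B$ are thus a basis of $\mathcal V(D)$.

Let $\Gamma(s)y$ be the element $(x,w)\in\ker(s-\mathcal A)$ with $x(0)=D(s)y$ and $w=W(s)y$. Then $\Gamma(s)$ maps $\mathbb C^n$ bijectively onto $\ker(s-\mathcal A)$. As a $Z$-valued function, $\Gamma$ is entire and of finite order. The *characteristic matrix* is

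$$N(s)=\mathcal B\Gamma(s).$$

The normalization $x(0)=y$ gives $\Gamma_0=\Gamma D^{-1}$ and $N_0=ND^{-1}$. The matrix $N_0$ depends only on $\Lambda$, $A$ and

$$Q(s)=Q_0+C_0(sI-F_0)^{-1}B_0.$$

Put $p_i=\lambda_i^{-1/2}$, $P=\operatorname{diag}(p_i)$ and $\phi(z)=\operatorname{diag}(\phi_i(z))=\int_0^zP$. The entries $L_i$ of $L=\phi(1)$ are the *diffusion lengths*. For a solution of $(s-\mathcal A)(x,w)=(g,\omega)$, define

$$\xi=Sx,\qquad S=(PP(0)^{-1})^{1/2},\qquad a^\pm=\xi\pm(\rho P)^{-1}\xi'.$$

With $a=\operatorname{col}(a^+,a^-)$ and $\psi=\operatorname{diag}(\phi,-\phi)$, differentiation gives

$$a'=\rho\psi'a+\rho^{-1}\operatorname{col}(-I,I)\,(E\xi+PSg),\qquad\xi=\tfrac12(a^++a^-).\tag{8}$$

The matrix $E=PSAS^{-1}+\operatorname{diag}\big(p_i^{-1/2}(p_i^{-1/2})''\big)$ is continuous.

**Lemma 1.** The following statements hold on $\Omega$, uniformly in $z$.

1. For $g=0$, (8) has a fundamental matrix $Y(z,\rho)e^{\rho\psi(z)}$, where $Y=I+O(1/\rho)$ is holomorphic in $\rho$.
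2. There are holomorphic matrices $J,J_-=I+O(1/\rho)$ such that $\Gamma_0(s)y$ corresponds to
$$a(z)=Y(z,\rho)\operatorname{col}\big(e^{\rho\phi(z)}Jy,\ e^{-\rho\phi(z)}J_-y\big).\tag{9}$$
With a constant invertible diagonal matrix $\Delta$, one has
$$N_0=\rho\,\Upsilon e^{\rho L}J,\qquad\Upsilon=\Delta(I-e^{-2\rho L})+O(1/\rho),\tag{10}$$
$$\|\Gamma(s)y\|_X\asymp\sigma^{-1/2}|\rho|^{-1}|N(s)y|.\tag{11}$$
3. For $h\in X$, the equation $(s-\mathcal A)h_s=h$ has a solution with $\|h_s\|_X\lesssim\|h\|_X/|\rho|$. Its solution $\mathcal S(s)h$ with $x(0)=0$ satisfies $\int_{\partial\Omega}|\mathcal B\mathcal S(s)h|^2|d\rho|\lesssim\|h\|_X^2$.

For the proof see Appendix A. The next lemma recovers the state space from $N$.

**Lemma 2.** Let $\mathcal H$ be the space of entire rows $f$ of finite order with $\rho fN^{-1}\in\mathbb H^2$, normed by $\|\rho fN^{-1}\|_{\mathbb H^2}$. For every sufficiently large $c$, the map $\ell\mapsto\ell\Gamma$ is an isomorphism from the dual space $X^*$ onto $\mathcal H$.

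For the proof see Appendix B.

In particular, the span of the spaces $\ker(s-\mathcal A)$, $s\ne s_0$, is dense in $X$ for any fixed $s_0$. The open map $s_0-\mathcal A:Z\to X$ sends the span over all $s$ onto this dense set, and the span over all $s$ contains its kernel. The latter span is thus dense in $Z$.

Since $\tilde{\mathcal A}$ is closed, it follows that *a bounded map is a morphism if and only if it sends each $\ker(s-\mathcal A)$ into $\ker(s-\tilde{\mathcal A})$*. Counting dimensions shows that the inverse of an equivalence is an equivalence.

*Remark 1.* Passing from (1) to (4) excludes no isomorphism of the full state $(h,C_1w_1)$ that maps solutions to solutions. By (9)–(11), exponential solutions with bounded $C_1w_1$ have $h\to0$ for real $\rho\to\infty$. Such an isomorphism therefore preserves the subspace $h=0$ and induces an equivalence on $X$. ◁

### B. The Equivalence Criterion

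**Theorem 1 (Feedback equivalence).** Two systems with $n$ inputs are equivalent if and only if there is an entire matrix $U$ of finite order, invertible for every $s$, such that

$$V=\tilde NUN^{-1}\quad\text{is biproper}.\tag{12}$$

The equivalence is determined by $T\Gamma=\tilde\Gamma U$. It is regular if $V=V_\infty+O(1/\rho)$ with $V_\infty$ constant. Equivalent systems have the same diffusion lengths.

For the proof see Appendix C.

## IV. Brunovský Form

### A. The Decoupling Condition and the Indices

From now on (2) holds, so that $L_1<\dots<L_n$. In a decoupled system, an exponential solution in channel $j$ needs an input of size $e^{\sigma L_j}$, up to powers of $\rho$. This motivates the following condition.

**(R)** There is a rational lower unitriangular matrix $R(s)$ with $R(\infty)=I$ such that $N_0Re^{-\rho L}$ is polynomially bounded on $\Omega$.

**Lemma 3.** If (R) holds, then $R$ is unique and

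$$e^{\rho L}JRe^{-\rho L}=I+O(1/\rho).\tag{13}$$

Furthermore, the solution $\Gamma_0Re_j$ satisfies

$$|a(z)|\lesssim e^{\sigma\phi_j(z)},\qquad z\in[0,1].\tag{14}$$

*Proof.* By (10), the matrix $\rho(e^{\rho L}JRe^{-\rho L}-I)$ is polynomially bounded on $\Omega$. It is bounded on $\partial\Omega$, because $JR=I+O(1/\rho)$. Hence, (P3) gives (13).

If $\hat R$ also satisfies (R), then $e^{\rho L}R^{-1}\hat Re^{-\rho L}$ is bounded. The rational entries of $R^{-1}\hat R$ below the diagonal thus decay exponentially and vanish.

Finally, (13) gives $|(JR)_{ij}|\lesssim e^{-\sigma(L_i-L_j)}$ for $i>j$. Since $L_i-\phi_i\ge L_j-\phi_j$ for these indices, (9) implies (14). ∎

By the Hermite form, there is a unimodular polynomial matrix $M$ such that

$$H=R^{-1}DM\quad\text{is upper triangular},\qquad H_{ii}=s^{\kappa_i}(1+O(1/s)).\tag{15}$$

The integers $\kappa_i$ are the *indices* of the plant. Two choices of $H$ differ by a triangular unimodular factor, which has a constant diagonal. The indices are therefore well defined. Their sum is $m$, but some of them may be negative.

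### B. Classification and Decoupling

**Theorem 2 (Brunovský form).** Let $\Sigma$ be a plant.

1. Condition (R) is invariant under equivalence. Two plants satisfying (R) are equivalent if and only if $L=\tilde L$ and $\kappa=\tilde\kappa$. The equivalence can be chosen regular.
2. $\Sigma$ is decouplable if and only if (R) holds and all $\kappa_i\ge0$. In this case, $\mathfrak B(L,\kappa)$ is the only Brunovský system equivalent to $\Sigma$.
3. $\Sigma$ has a decouplable ODE extension if and only if (R) holds. The least order of such an extension is $\sum_i\max(0,-\kappa_i)$.
4. Whether or not (R) holds, there is a surjective morphism from $\mathfrak B(L_nI,\bar\kappa)$ onto $\Sigma$, where $\bar\kappa$ lists the controllability indices of $(F,B)$.

For the proof see Appendix D.

*Remark 2.* For a decouplable plant, channel $i$ of the target can be any scalar system (4) with diffusion length $L_i$ and ODE order $\kappa_i$. In particular, a separate decay rate can be assigned to each channel. In part 4, the decoupled system extends the plant by the additional state $\ker T$. The idea of slowing all channels down to the slowest one is due to [12], where it is applied to hyperbolic systems. ◁

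## V. Conditions on the Coefficients

### A. Spatially-Varying Coefficients

The growth bound (14) restricts the reaction matrix through the following uniqueness result.

**Lemma 4.** Let $A$ and $\hat A$ differ at most in the entries $(i,1)$, $i\ge2$. Let $x$ and $\hat x$ solve $\Lambda x''+Ax=sx$ and $\Lambda\hat x''+\hat A\hat x=s\hat x$ with the same initial data $x(0)=e_1+O(1/\rho)$, $x'(0)=O(1)$, holomorphic on $\Omega$. If both solutions satisfy (14) with $j=1$, then $A=\hat A$.

For the proof see Appendix E.

**Theorem 3 (Decouplable coefficients).** Let $\Sigma$ be a plant.

1. If $m=0$, then $\Sigma$ is decouplable if and only if $A(z)$ is upper triangular for all $z$.
2. Let $A(z)$ be upper triangular for all $z$, and let $m$ be arbitrary. Then the following statements are equivalent:
   - $\Sigma$ is decouplable.
   - Condition (R) holds.
   - $C_0(sI-F_0)^{-1}B_0$ is upper triangular.

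   In this case, $\kappa_1+\dots+\kappa_k$ is the dimension of the subspace reachable by $F$ and the first $k$ columns of $B$.
3. If (R) holds, then it fails after every nonzero continuous perturbation of $a_{21},\dots,a_{n1}$ that vanishes near $z=0$.

For the proof see Appendix F.

*Remark 3.* The indices in part 2 are the *Hermite indices* of $(F,B)$. The fastest diffusing channel thus receives every ODE state that it can reach. By part 3, for $n\ge2$ the plants (4) that no ODE extension makes decouplable are dense with respect to $A$. ◁

### B. Constant Coefficients

Call a plant *constant and insulated* if $\Lambda$ and $A$ are constant, $Q_0=0$ and $C=0$. Its *dispersion polynomial* is

$$\chi(s,\theta)=\det(sI-A-\theta\Lambda).$$

**Theorem 4 (Rigidity).** Let $\Sigma$ and $\tilde\Sigma$ be constant and insulated plants with $n\ge2$. Then $\Sigma$ satisfies (R) if and only if $\chi$ is a product of linear factors. If $\chi$ is irreducible over $\mathbb C$, then the following statements hold.

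1. If $\Sigma$ and $\tilde\Sigma$ are equivalent, then $\tilde\Lambda=\Lambda$ and $\tilde\chi(s,\theta)=\chi(s,\theta+\gamma)$ for a constant $\gamma$.
2. If $m=\tilde m=0$, then they are equivalent if and only if
$$\tilde\Lambda=\Lambda,\qquad\tilde A=S_0(A+\gamma\Lambda)S_0^{-1}\tag{16}$$
for a constant $\gamma$ and an invertible diagonal matrix $S_0$.
3. For no $\mu\ne0$ is $\Sigma$ equivalent to the plant obtained by replacing $\mathcal A$ with $\mathcal A-\mu I$.
4. Every morphism into $\Sigma$ from a scalar Brunovský system of length $L'<L_n$ is zero.

For the proof see Appendix G.

*Remark 4.* The splitting of $\chi$ is property L of Motzkin and Taussky [21] for the pair $(A,\Lambda)$. The shifts $A+\gamma\Lambda$ are those produced by the scalar kernels of [1]. By (16), no other equivalence reaches further constant and insulated targets without ODEs, apart from scaling. Part 4 shows that, for irreducible $\chi$, channels shorter than those in Theorem 2, part 4, contribute nothing. ◁

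*Remark 5.* Write the plant as $\dot h=\mathcal A_0h+\mathcal B_0v$ in the extrapolation space of $\mathcal A_0=\mathcal A|_{\ker\mathcal B}$. Then $Z=\{h\in X:\mathcal A_0h\in X+\operatorname{ran}\mathcal B_0\}$ and $\mathcal A=\mathcal A_0+\mathcal B_0\mathcal B$. Suppose that an isomorphism $T$ of $X$ satisfies the F-equivalence equations

$$T\mathcal B_0=\mathcal B_0,\qquad T\mathcal A_0+\mathcal B_0K=(\mathcal A_0-\mu)T\quad\text{on }Z.$$

Then $(\mathcal A_0-\mu)Th=T\mathcal Ah-\mathcal B_0(\mathcal Bh-Kh)$, so that $T$ is an equivalence in the sense of Definition 1. Part 3 thus excludes such a pair $(T,K)$. ◁

## VI. Example

Let $n=2$, $\Lambda=\operatorname{diag}(2,1)$ and $Q_0=0$.

**One-sided coupling.** Let $m=0$, and let $a_{21}=1$ be the only nonzero entry of $A$. Then

$$R=\begin{bmatrix}1&0\\2/s&1\end{bmatrix},\qquad M=\begin{bmatrix}s&-1/2\\2&0\end{bmatrix},\qquad H=\begin{bmatrix}s&-1/2\\0&1/s\end{bmatrix}.$$

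Hence, $\kappa=(1,-1)$. The plant is not decouplable, but one additional state suffices. Indeed, append $\dot\eta=x_1(0,t)$ and put

$$\tilde x_2(z,t)=x_2(z,t)-2\eta(t)-\int_0^z(z-\zeta)x_1(\zeta,t)\,d\zeta.$$

Differentiation gives $\partial_t\tilde x_2=\partial_z^2\tilde x_2$ and $\partial_z\tilde x_2(0,t)=0$. The feedback $v_2=\tilde v_2+\int_0^1x_1\,dz$ then yields the Brunovský system with indices $(1,0)$.

**Two-sided coupling.** Let $m=0$, $a_{12}=a_{21}=1$ and $a_{11}=a_{22}=0$. The plant operator is self-adjoint, and the plant can be stabilized at any rate by [3]. The polynomial $\chi=(s-2\theta)(s-\theta)-1$ is irreducible. Thus, no ODE extension is decouplable, and the plant is equivalent to none of its damped copies.

**Coupling through the sensing ODE.** Let $A=0$, $\dot w=x_1(0,t)$, $\partial_zx_1(0,t)=0$ and $\partial_zx_2(0,t)=w$. The $(2,1)$ entry of the ODE transfer matrix is $1/s$. By Theorems 2 and 3, no ODE extension is decouplable, although the two heat equations interact only through one integrator.

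## VII. Concluding Remarks

The obstructions found here concern the equivalence of systems with inputs in $L_2$. They do not restrict stabilization, and they make no statement about the similarity of autonomous closed loops. Outside the classes of Theorems 2 and 4, the classification is given only by the criterion (12). Explicit invariants for these plants, and actuators of higher relative degree, remain open problems.

## Appendix

### A. Proof of Lemma 1

For $g=0$, write (8) as $a'=\rho\psi'a+\rho^{-1}\mathcal Ea$. It suffices to solve

$$Y_{jk}(z)=\delta_{jk}+\rho^{-1}\int_{z_{jk}}^z\exp\Big(\rho\int_\zeta^z(\psi_j'-\psi_k')\Big)(\mathcal EY)_{jk}(\zeta)\,d\zeta.$$

No difference $\psi_j'-\psi_k'$ changes sign. Choose $z_{jk}=0$ if it is nonpositive and $z_{jk}=1$ otherwise. The exponentials then have modulus at most one. The integral operator has norm $O(1/\rho)$ on the continuous functions, and its Neumann series proves part 1.

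For $\Gamma_0y$, one has $x(0)=y$ and $x'(0)=Q(s)y$. Thus, $a(0)=\operatorname{col}(y,y)+O(|y|/\rho)$. Defining $\operatorname{col}(Jy,J_-y)=Y(0,\rho)^{-1}a(0)$ gives (9).

With $q=e^{\rho L}Jy$, it follows that $|y|\lesssim e^{-\sigma L_1}|q|$ and

$$a(z)=\operatorname{col}\big(e^{-\rho(L-\phi(z))}q,\ e^{-\rho(L+\phi(z))}q\big)+O(|q|/\rho).\tag{17}$$

Moreover, $x'(1)=\rho\Delta(a^+(1)-a^-(1))+O(|a(1)|)$ with $\Delta=\frac12S(1)^{-1}P(1)$. This proves (10).

The $L_2$-norm of $e^{\rho\phi}Jy$ is $\asymp\sigma^{-1/2}|q|$. The norms of $e^{-\rho\phi}J_-y$ and of $w$ are $O(\sigma^{-1/2}e^{-\sigma L_1}|q|)$. For large $c$, (9) therefore yields $\|\Gamma_0y\|_X\asymp\sigma^{-1/2}|q|$, which is (11).

For part 3, let $h=(g,\omega)$. Apply variation of constants to (8), integrating the growing components from $z=1$ and the decaying ones from $z=0$. This gives the solutions

$$a=a_p+Y\operatorname{col}(0,e^{-\rho\phi}d),\qquad|a_p|\lesssim\|g\|/|\rho|,\quad d\in\mathbb C^n.$$

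Since $w=(sI-F)^{-1}(Bx(0)+\omega)$, the boundary condition has the form

$$a^+(0)-a^-(0)=O(1/\rho)\,a(0)+O(\rho^{-3})\,\omega.$$

It is satisfied by some $d=O(\|h\|/\rho)$, which proves the first claim.

On $\partial\Omega$, the transition matrix of (8) is $e^{\rho(\psi(z)-\psi(\zeta))}+O(1/\rho)$. For $\mathcal S(s)h$, this yields

$$\rho a(1)=\int_0^1e^{\rho(\psi(1)-\psi(\zeta))}\operatorname{col}(-I,I)PSg\,d\zeta+O(\|h\|/\rho).$$

The second claim follows from Plancherel's theorem and $|x'(1)|\lesssim|\rho a(1)|$. ∎

### B. Proof of Lemma 2

*Boundedness.* By (17), the row $\ell\Gamma_0J^{-1}e^{-\rho L}$ is the Laplace transform of an $L_2$-function of norm $O(\|\ell\|)$, plus a holomorphic term $O(\|\ell\|/\rho)$. Multiplication by $\Upsilon^{-1}$ gives $\|\rho\,\ell\Gamma N^{-1}\|_{\mathbb H^2}\lesssim\|\ell\|$.

*Injectivity.* Let $\ell\Gamma=0$ and $h\in X$. Then $k(s)=\ell h_s$ is the same for all solutions of $(s-\mathcal A)h_s=h$. By (A2), $[-B,\ sI-F]$ has a polynomial right inverse. Using it to select $x(0)$ and $w$ gives a solution $h_s$ that is entire and of finite order.

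By Lemma 1, $k=O(1/\rho)$ on $\Omega$. Hence, $k=0$ by (P1) and Liouville's theorem. Every element of $Z$ occurs as some $h_s$, so that $\ell=0$.

*Surjectivity.* For $f\in\mathcal H$, orient $\partial\Omega$ upwards and define

$$\ell_1h=-\frac1{2\pi\mathrm i}\int_{\partial\Omega}f(s)N(s)^{-1}\mathcal B\mathcal S(s)h\,ds.$$

Since $ds=2\rho\,d\rho$, Lemma 1 gives $\|\ell_1\|\lesssim\|f\|_{\mathcal H}$.

Let $s_0\notin\Omega$ not be an eigenvalue of $F$. Then $\mathcal S(s)\Gamma_0(s_0)=(\Gamma_0(s_0)-\Gamma_0(s))/(s-s_0)$. With $f_0=fD^{-1}$, this leads to

$$\ell_1\Gamma_0(s_0)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{f_0(s)}{s-s_0}\,ds-\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{f(s)N(s)^{-1}}{s-s_0}\,ds\;N_0(s_0).$$

In the variable $\rho$, the second integrand is a product of two $\mathbb H^2$-functions. Its integral therefore vanishes.

The row $f_0=(\rho fN^{-1})(N_0/\rho)$ is bounded on the line $\sigma=c+1$. By (P1), it is bounded for large $s\notin\Omega$. The first contour can thus be closed inside the parabola. This gives $\ell_1\Gamma_0=f_0-\pi_0$, where $\pi_0$ is the sum of the principal parts of $f_0$.

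The row $\pi_0D=f-(f_0-\pi_0)D$ is entire, so that $\pi_0\in\mathcal V(D)$. Hence, $\pi_0=\ell_2(sI-F)^{-1}B$ for a constant row $\ell_2$. The functional $\ell(x,w)=\ell_1(x,w)+\ell_2w$ satisfies $\ell\Gamma=f$.

Finally, $\ell_2$ is determined by the values of $\pi_0=f_0-\ell_1\Gamma_0$ at $m$ fixed interior points of $\Omega$. This shows $\|\ell\|\lesssim\|f\|_{\mathcal H}$. ∎

### C. Proof of Theorem 1

*The criterion.* For any morphism, there is a unique matrix $U(s)$ with $T\Gamma=\tilde\Gamma U$. If $T\Gamma(s)y=(\tilde x,\tilde w)$, then (7) gives $U(s)y=\tilde K_1(s)\tilde x(0)+\tilde K_2(s)\tilde w$. As $T:Z\to\tilde Z$ is bounded, $U$ is entire and of finite order. By (11),

$$|\tilde NUy|\lesssim|Ny|\quad\text{on }\Omega.\tag{18}$$

For an equivalence, the same argument applies to $T^{-1}$, which proves (12).

Conversely, assume (12). The zero-free function $\det U$ is the exponential of a polynomial, so $U^{-1}$ has finite order. Hence, $\tilde f\mapsto\tilde fU$ is an isomorphism from $\tilde{\mathcal H}$ onto $\mathcal H$. By Lemma 2, it is the adjoint of an isomorphism $T:X\to\tilde X$ with $T\Gamma=\tilde\Gamma U$. This map is an equivalence by the observation following Lemma 2.

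*Regularity.* Put $\mathcal K=\tilde{\mathcal B}T-V_\infty\mathcal B$ and $\mathcal D=\Gamma N^{-1}$. Then $k=\mathcal K\mathcal D=V-V_\infty=O(1/\rho)$. For real $r\ge2c$, the resolvent $\mathcal G=(r^2-\mathcal A_0)^{-1}$ exists, because $r^2-\mathcal A$ is onto and $N(r^2)$ is invertible. It satisfies

$$\mathcal K\mathcal G\mathcal D(s)=\frac{k(s)-k(r^2)}{r^2-s}.$$

On $\partial\Omega$, one has $|r^2-s|\gtrsim r^2+|\rho|^2$. Lemma 2, applied to the rows of $\mathcal K\mathcal G$, gives

$$\|\mathcal K\mathcal G\|\lesssim\Big\|\frac{1+|\rho|/r}{r^2+|\rho|^2}\Big\|_{L_2(\partial\Omega,|d\rho|)}\lesssim r^{-3/2}.$$

Now use $h=\mathcal G(r^2-\mathcal A)h+\mathcal D(r^2)\mathcal Bh$ and the trace inequality $|\mathcal Bh|\lesssim r^{3/2}\|h\|_X+r^{-1/2}\|h\|_Z$. They yield

$$|\mathcal Kh|\lesssim r^{1/2}\|h\|_X+r^{-3/2}\|h\|_Z.$$

The choice $r^2=4c^2\|h\|_Z/\|h\|_X$ proves (5).

*Diffusion lengths.* By (10) and (12),

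$$U_0:=\tilde DUD^{-1}=\tilde J^{-1}e^{-\rho\tilde L}V_0e^{\rho L}J$$

with $V_0$ biproper. On each line $\operatorname{Re}\rho=\sigma\ge c$, the matrices $U_0^{\pm1}$ are therefore bounded, and

$$\limsup_{|\operatorname{Im}\rho|\to\infty}|(U_0)_{ij}|\le\|V_0\|_\infty\,e^{\sigma(L_j-\tilde L_i)}.$$

Since $U_0$ is even in $\rho$, the same holds on $\operatorname{Re}\rho=-\sigma$. By (P1), $U_0$ is bounded in the half-strips between these lines. The Phragmén–Lindelöf theorem then transfers the bound on the upper limit to the line $\operatorname{Re}\rho=c$.

Letting $\sigma\to\infty$ shows that $(U_0)_{ij}\to0$ along $\partial\Omega$ whenever $L_j<\tilde L_i$. If $L_k<\tilde L_k$ for some $k$, then the whole block $i\ge k\ge j$ tends to zero. This forces $\det U_0\to0$ and contradicts the boundedness of $U_0^{-1}$. By symmetry, $L=\tilde L$. ∎

### D. Proof of Theorem 2

*Reduction to diagonal form.* Assume (R), and choose $\delta>0$ smaller than all gaps $L_{i+1}-L_i$. An entire upper unitriangular matrix $\Theta$ of finite order is constructed such that

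$$(H\Theta)_{ij}=O(|\rho|^{-k}e^{\delta\sigma})\qquad\text{for }i<j\text{ and every }k.\tag{19}$$

Fix $j$ and proceed through $i=j-1,\dots,1$. One has $(H\Theta)_{ij}=H_{ii}(\Theta_{ij}+g)$, where $g=\sum_{l>i}H_{ii}^{-1}H_{il}\Theta_{lj}$ is already known and has finitely many poles. Put

$$\varepsilon(s)=\int_0^\delta\beta(\tau)\cosh(\rho\tau)\,d\tau,\qquad0\le\beta\in C_c^\infty(0,\delta),\quad\int\beta=1.$$

This entire function is $O(|\rho|^{-k}e^{\delta\sigma})$ for every $k$. It does not vanish at the poles of $g$ if $\beta$ is supported close to $0$. Let $\pi_0$ be the sum of the principal parts of $g/\varepsilon$ at these poles. Then $\Theta_{ij}=\varepsilon\pi_0-g$ is entire, and $(H\Theta)_{ij}=H_{ii}\varepsilon\pi_0$ satisfies (19). A related cancellation of poles is used in [10].

Combining (10), (13), (15) and (19) results in

$$NM\Theta=\rho\big(\Delta(I-e^{-2\rho L})+O(1/\rho)\big)e^{\rho L}s^\kappa.\tag{20}$$

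Suppose that two plants satisfy (R) with the same $L$ and $\kappa$. Then $U=\tilde M\tilde\Theta\Theta^{-1}M^{-1}$ gives $V=\tilde\Delta\Delta^{-1}+O(1/\rho)$. Theorem 1 provides a regular equivalence.

*Invariance.* Let $\Sigma$ be equivalent to a plant $\tilde\Sigma$ satisfying (R). Theorem 1 gives $L=\tilde L$. Together with (20) for $\tilde\Sigma$, it provides an invertible entire $U$ of finite order and a biproper $V$ such that

$$G:=DU=J^{-1}\big(e^{-\rho L}Ve^{\rho L}\big)s^{\tilde\kappa}.\tag{21}$$

The minor of the bracket with row set $I$ and column set $I'$ is $O(e^{\sigma(L_{I'}-L_I)})$, where $L_I=\sum_{i\in I}L_i$.

Let $g_k$ be the vector of $k\times k$ minors $g_{k,I}$ of the first $k$ columns of $G$. By the Cauchy–Binet formula and (P2), it is a nonzero polynomial vector of degree

$$d_k\le\tilde\kappa_1+\dots+\tilde\kappa_k.$$

The corresponding minors of $JG$ decay exponentially for real $\rho\to\infty$, unless $I=[k]$. Since $J\to I$, the component $g_{k,[k]}$ has degree $d_k$ and all other components have smaller degree.

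Consequently, $G=RG_+$ with $R$ lower unitriangular and $G_+$ upper triangular. With $g_{0,\emptyset}=1$, the entries are

$$R_{ik}=\frac{g_{k,[k-1]\cup\{i\}}}{g_{k,[k]}},\qquad(G_+)_{kj}=\frac{\det G_{[k],\,[k-1]\cup\{j\}}}{g_{k-1,[k-1]}},\qquad i,j\ge k.$$

Thus, $R$ is rational with $R(\infty)=I$. The bound on the minors shows that $e^{\rho L}G_+e^{-\rho L}$ is polynomially bounded. So is its inverse, because its determinant is the nonzero polynomial $g_n$. Therefore,

$$e^{\rho L}JRe^{-\rho L}=Vs^{\tilde\kappa}\big(e^{\rho L}G_+e^{-\rho L}\big)^{-1}$$

is polynomially bounded, which is (R) for $\Sigma$.

The matrix $H^{-1}G_+=M^{-1}U$ is entire, invertible and upper triangular. Its diagonal entries are rational and hence constant. This implies

$$\kappa_1+\dots+\kappa_k=d_k\le\tilde\kappa_1+\dots+\tilde\kappa_k.$$

Exchanging the plants gives $\kappa=\tilde\kappa$ and completes part 1.

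*Decoupling.* For $n=1$, condition (R) always holds and $\kappa_1=m$. By part 1, every direct sum of scalar systems is thus equivalent to some $\mathfrak B(L',\kappa')$. If it is equivalent to $\Sigma$, then $L'=L$ by Theorem 1. In this case, $\mathfrak B(L,\kappa')$ is a plant with $R=I$ and indices $\kappa'$. Part 2 now follows from part 1.

*ODE extensions.* After the reduction of Section II, an extension has the data

$$F_e=\begin{bmatrix}F&0\\ *&*\end{bmatrix},\qquad B_e=\begin{bmatrix}B\\ *\end{bmatrix},\qquad C_e=[C\ \ 0].\tag{22}$$

It leaves $N_0$ unchanged, so that (R) is necessary and $R$ is the same.

The matrix $(sI-F)^{-1}BD_e$ is polynomial. By (7), so is $D^{-1}D_e$. Hence, $H^{-1}H_e$ is polynomial and triangular, which gives $\kappa_{e,i}\ge\kappa_i$. The order of the extension equals $\sum_i(\kappa_{e,i}-\kappa_i)$. For a decouplable extension, it is therefore at least $\sum_i\nu_i$, where $\nu_i=\max(0,-\kappa_i)$.

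To attain this bound, put $D_e=DM\operatorname{diag}(s^{\nu_i})$. Complete the rows of $(sI-F)^{-1}B$ to a basis of $\mathcal V(D_e)$, and collect this basis in a matrix $K(s)$. The space $\mathcal V(D_e)$ is invariant under $\pi\mapsto s\pi-\lim_{s\to\infty}s\pi$. Hence, $sK=F_eK+B_e$ with matrices of the form (22).

The pair $(F_e,B_e)$ is controllable, because the rows of $K$ are linearly independent over $\mathbb C$. Its order equals $\deg\det D_e$, so $D_e$ is a coprime denominator for it. The extended plant has the indices $\kappa_i+\nu_i\ge0$. This proves part 3.

*Surjective morphism.* Choose $D$ column reduced, so that $Ds^{-\bar\kappa}$ is biproper [20, Ch. 6]. Mark the quantities of $\mathfrak B(L_nI,\bar\kappa)$ by a bar. Then

$$N\bar N^{-1}=\Upsilon e^{\rho(L-L_nI)}JDs^{-\bar\kappa}\bar\Upsilon^{-1}$$

is bounded on $\Omega$ and has a bounded inverse on $\partial\Omega$. Since Hardy norms are boundary norms, the inclusion $\mathcal H\subset\bar{\mathcal H}$ is bounded above and below. By Lemma 2, it is the adjoint of a surjection $T$ with $T\bar\Gamma=\Gamma$. This map is a morphism, which proves part 4. ∎

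### E. Proof of Lemma 4

Let $b=(E-\hat E)e_1$, so that $b_1=0$. It must be shown that $b=0$. Suppose that $b$ vanishes on $(0,z_0)$, where $z_0=0$ is allowed. Take $z_1\in(z_0,1]$ and put $\beta=\int_0^{z_1}|b|\,dz$. The constants below do not depend on $z_0$ and $z_1$.

The difference $a-\hat a$ solves (8) with zero initial data and with $b\hat\xi_1$ in place of $PSg$. For $i\ge2$, its $i$th equation gives

$$I_i(\rho):=\int_0^{z_1}e^{-\rho\phi_i}\big((E(\xi-\hat\xi))_i+b_i\hat\xi_1\big)\,dz=-\rho e^{-\rho\phi_i(z_1)}(a_i^+-\hat a_i^+)(z_1).$$

By (14), $I_i=O(\rho e^{-\sigma\tau_i})$ on $\Omega$, where $\tau_i=\phi_i(z_1)-\phi_1(z_1)$. Shifting the contour for $I_i/\rho^3$ to the right shows that the inverse Laplace transform of $I_i$ vanishes for $\tau<\tau_i$.

On $\partial\Omega$, the transition matrix of (8) yields $\hat\xi_1=\cosh(\rho\phi_1)+O(1/\rho)$ and $\xi-\hat\xi=O(\beta/\rho)$ on $[0,z_1]$. Therefore,

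$$2I_i=\int_0^{z_1}b_i\big(e^{-\rho(\phi_i-\phi_1)}+e^{-\rho(\phi_i+\phi_1)}\big)\,dz+O(\beta/\rho)\quad\text{on }\partial\Omega.$$

By (2), the substitutions $\tau=\phi_i\pm\phi_1$ are admissible. They turn the two terms into Laplace transforms of functions $g_\pm$ with

$$\|g_\pm\|_{L_2}^2=\int_0^{z_1}\frac{|b_i|^2}{p_i\pm p_1}\,dz.$$

Plancherel's theorem now gives $\|g_-+g_+\|_{L_2(0,\tau_i)}\lesssim\beta$.

The function $g_-$ is supported in $[0,\tau_i]$. Moreover, $\|g_+\|\le q\|g_-\|$ with $q^2=\max_z\frac{p_i-p_1}{p_i+p_1}<1$. It follows that $(1-q)\|g_-\|\lesssim\beta$. Summing over $i$ results in

$$\|b\|_{L_2(z_0,z_1)}\lesssim\beta\le\sqrt{z_1-z_0}\,\|b\|_{L_2(z_0,z_1)}.$$

Thus, $b=0$ on $(z_0,z_1)$ whenever $z_1-z_0$ is below a fixed positive number. Finitely many steps cover $[0,1]$. ∎

### F. Proof of Theorem 3

*Part 2.* Suppose that $A$ and $Q(s)$ are upper triangular. Then only the first $j$ components of $x$ are nonzero for $\Gamma_0e_j$. Gronwall's inequality for (8) gives (14). Hence, (R) holds with $R=I$. The matrix $H=DM$ is polynomial, so that all $\kappa_i\ge0$ and $\Sigma$ is decouplable.

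By (7), the polynomial vectors $y$ for which $(sI-F)^{-1}By$ is polynomial form the module $H\mathbb C[s]^n$. Those supported in the first $k$ entries are generated by the first $k$ columns of $H$. The leading $k\times k$ block of $H$ is thus a coprime denominator for the first $k$ columns of $(sI-F)^{-1}B$. The degree of its determinant is the asserted reachable dimension.

Decouplability implies (R) by Theorem 2. Now assume (R), and consider the solution $\Gamma_0Re_j$. Let $i>j$, and suppose that $x_l=0$ for all $l>i$. Then $x_i$ solves a scalar equation, and $a_i^\pm(0)=\alpha(s)\pm\beta(s)/\rho$ with rational functions $\alpha,\beta$.

The two terms have orders of different parity in $\rho$, so they cannot cancel. Unless both vanish, $|a_i^+(0)|\asymp|a_i^-(0)|\asymp\rho^k$ for some integer $k$ and real $\rho\to\infty$. Lemma 1 for the scalar equation then gives $|a(1)|\gtrsim\rho^ke^{\rho L_i}$, which contradicts (14).

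By descending induction, $x_i=0$ for all $i>j$. Evaluating $x(0)$ and $x'(0)$ shows that $R=I$ and that $Q(s)$ is upper triangular. As $Q_0$ is diagonal, this completes part 2.

*Part 1.* Sufficiency is contained in part 2. Let $\Sigma$ be decouplable with $m=0$. The indices are nonnegative and sum to zero, so they all vanish.

By $M=RH$, the $k\times k$ minors of the first $k$ columns of $M$ equal those of $R$ times $H_{11}\cdots H_{kk}$. They are bounded polynomials and thus equal to their limits at infinity. Only the leading one is nonzero. Since this holds for every $k$, one obtains $R=I$.

Let $\hat A$ result from $A$ by setting $a_{21},\dots,a_{n1}$ to zero. Use the initial data $x(0)=e_1$ and $x'(0)=Q_0e_1$. The solution for $A$ satisfies (14) by Lemma 3. The solution for $\hat A$ does so because only its first component is nonzero. Lemma 4 gives $a_{21}=\dots=a_{n1}=0$.

The components $2,\dots,n$ now form a closed subsystem. Apply the same argument to this subsystem and $\Gamma_0e_2$. Continuing in this way shows that $A$ is upper triangular.

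*Part 3.* Suppose that the perturbed plant also satisfies (R), with the matrix $\hat R$, and that $A=\hat A$ on $[0,z_0]$ with $z_0>0$. The vector $d=(R-\hat R)e_1$ is rational and has $d_1=0$. By (14) for both plants, the solution $\Gamma_0d$ satisfies $|a(z_0)|\lesssim e^{\sigma\phi_1(z_0)}$.

If $d\ne0$, then (9) gives $|a(z_0)|\gtrsim\rho^{-k}e^{\rho\phi_2(z_0)}$ for some $k$ and real $\rho\to\infty$. This is a contradiction, so that $d=0$. Lemma 4 then yields $A=\hat A$. ∎

### G. Proof of Theorem 4

Put $\Phi(s)=\Lambda^{-1}(sI-A)$. For large $|s|$, its eigenvalues

$$\theta_i(s)=(s-a_{ii})/\lambda_i+O(1/s)$$

are simple and holomorphic. They are the roots of $\chi(s,\cdot)$. The spectral projection $\Pi_i$ is a rational function of $(s,\theta_i)$, and this function is the same for all $i$. The eigenvector matrix $\Pi=[\Pi_1e_1,\dots,\Pi_ne_n]$ is holomorphic at infinity, with $\Pi(\infty)=I$.

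Since $\sqrt{\theta_i}=\rho L_i+O(1/\rho)$, one has

$$N_0=\Pi\operatorname{diag}\big(\sqrt{\theta_i}\sinh\sqrt{\theta_i}\big)\Pi^{-1}=\rho\,\hat\Upsilon e^{\rho L}\Pi^{-1}\tag{23}$$

with a biproper matrix $\hat\Upsilon$.

*Condition (R).* If (R) holds, then $e^{\rho L}\Pi^{-1}Re^{-\rho L}$ is polynomially bounded. By (P2), $\Pi^{-1}R$ is upper triangular. The $\theta_i$ are then the diagonal entries of the rational matrix $R^{-1}\Phi R$. As eigenvalues of $\Phi$, they have no finite poles. Hence, they are polynomials of degree one.

Conversely, let all $\theta_i$ be polynomials. Then $\Pi$ is rational. Its triangular factorization $\Pi=R\Pi_+$ has $R(\infty)=\Pi_+(\infty)=I$, and (23) gives (R).

In the remainder, $\chi$ is irreducible. Every $\theta_i$ can then be continued analytically into every $\theta_j$, and this continuation carries $\Pi_i$ into $\Pi_j$.

*Part 1.* Theorem 1 gives $L=\tilde L$ and thus $\Lambda=\tilde\Lambda$. The matrix $U_0=\tilde DUD^{-1}$ is meromorphic on $\mathbb C$. Put $\Xi=\tilde\Pi^{-1}U_0\Pi$. By (12) and (23), $e^{\rho L}\Xi e^{-\rho L}$ is biproper. Hence, $\Xi$ is upper triangular by (P2), and its diagonal entries are nonzero. In particular,

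$$\tilde\Phi U_0\Pi_1=\tilde\theta_1U_0\Pi_1.$$

Continue this identity along any loop, and let $\theta_j$ be the resulting branch of $\theta_1$. Since $U_0$ is single-valued, $U_0\Pi e_j$ is an eigenvector of $\tilde\Phi$ for the continued branch of $\tilde\theta_1$. The $j$th column of $\Xi$ thus has only one nonzero entry, which must be the diagonal one. Consequently, $\Xi$ is diagonal and $\tilde\theta_1$ is continued into $\tilde\theta_j$.

All branches of the algebraic function $\tilde\theta_1-\theta_1$ at infinity are therefore of the form $\tilde\theta_j-\theta_j=O(1)$. This function has no finite poles either, so it is a constant $-\gamma$. It follows that

$$\tilde\theta_j=\theta_j-\gamma\ \text{ for all }j,\qquad U_0^{-1}\tilde\Phi U_0=\Phi-\gamma I,\tag{24}$$

which proves part 1.

*Part 2.* If $m=\tilde m=0$, then $U_0=\tilde\Pi\Xi\Pi^{-1}$ is entire and bounded on $\Omega$. By (P1), it is constant and equal to the diagonal matrix $S_0=\Xi(\infty)$. Then (24) gives (16).

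Conversely, (16) implies $\tilde\Pi=S_0\Pi S_0^{-1}$. By (23), the choice $U=S_0$ satisfies (12).

*Part 3.* The shifted plant has $\tilde A=A-\mu I$ and $\tilde F=F-\mu I$. Hence, $\tilde\theta_j-\theta_j\to\mu/\lambda_j$. By (24), this limit does not depend on $j$, which forces $\mu=0$.

*Part 4.* Let $T$ be such a morphism, and let $U$ be its entire column from Appendix C. By (18) and (23),

$$|e^{\rho L}\Pi^{-1}DU|\lesssim|\rho|^ke^{\sigma L'}$$

for some $k$. Since $L'<L_n$, (P2) gives $\Pi_nDU=0$. Analytic continuation yields $\Pi_jDU=0$ for all $j$, so that $U=0$. The map $T$ then vanishes on a dense subspace by Lemma 2. ∎
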